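# How long belief propagation takes to find the exact minimum weight many-to-one matching in the random complete graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give independent exponential weights to the edges of a complete bipartite graph with sides of sizes $n\ge m$. We study the number of sweeps that belief propagation (BP) needs to output the exact minimum weight many-to-one matching. The two sides are updated alternately, starting from zero messages on the side of size $m$. Let $r=n-m\le n/2$. With probability arbitrarily close to one, the number of sweeps lies between constant multiples of $n/(r+1)$ and $n\log^2(r+2)/(r+1)$. It therefore has order $n$ for bounded $r$, and equals $n^{1-\beta+o(1)}$ for $r=n^{\beta+o(1)}$. When $m=\lceil n/\alpha\rceil$ with $\alpha>1$ fixed, we prove a cutoff: the number of sweeps is $\log n/\log(1/\lambda_\alpha)+O(\log\log n)$ in probability, where $1/\lambda_\alpha$ is the first zero of an explicit hypergeometric series.

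## 1. Introduction

Let $A$ be a set of $n$ *rows* and $B$ a set of $m\le n$ *columns*, and let each pair $(a,b)$ carry a weight $\xi_{ab}\ge0$. A many-to-one matching is an onto map $\sigma:A\to B$, and its cost is $\sum_a\xi_{a\sigma(a)}$. We take the weights to be i.i.d. exponential, so the minimizer $\sigma^*$ is almost surely unique.

Khandwawala [10] studied this problem for $m=\lceil n/\alpha\rceil$ with $\alpha>1$ fixed. He found the limiting cost, and showed that the output of BP can be patched into an asymptotically optimal solution. In that result $n$ tends to infinity before the number of iterations does. It leaves open how long one must wait until BP, without patching, returns $\sigma^*$ itself. It also leaves open how the running time deteriorates as $\alpha\downarrow1$, where the problem becomes the assignment problem.

We answer both questions for the alternating update schedule. The time is governed by the *surplus* $r=n-m$, and equals $n/(r+1)$ up to a factor $\log^2(r+2)$. For a fixed ratio it is logarithmic, and we find its leading constant.

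## 2. Background and overview of the methods

Average-case results on BP for matchings come from the objective method of Aldous [1]. Salez and Shah [15] treated the assignment problem, Khandwawala and Sundaresan [11] the edge cover problem, and [10] the present problem. Kang and Liu [8] recently used extremal BP messages to construct optimal monomer-dimer configurations on unimodular bipartite graphs. These results describe a typical vertex, and do not control the last few errors.

Exact convergence is known through linear programming duality [2, 3, 16], with a bound inversely proportional to an optimality gap. For assignment, the bound of Bayati, Shah and Sharma [3] has order $n^2$ on random instances, as noted in [15]. Brunsch, Cornelissen, Manthey and Röglin [5] give polynomial bounds for randomly perturbed instances.

The times we consider are too long for a tree approximation, so we work on the finite graph. We first reduce BP to a monotone recursion on one price per column. We then subtract a drift $\varepsilon$ from the recursion. The fixed points of the modified recursion are barriers for BP. From below, BP approaches them at speed at least $\varepsilon$, and it can overtake them at speed at most $2\varepsilon$. These fixed points have an explicit law, which tells us how fast they move when $\varepsilon$ changes.

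Several ingredients have earlier sources. The link between BP and auctions appears in [3], and repeatedly halving $\varepsilon$ recalls the $\varepsilon$-scaling of Bertsekas [4]. Here $\varepsilon$ has the opposite sign and occurs only in the proof. Bounding BP errors by walks of small dual slack follows [2, 16]. Conditioning on an optimal basis goes back to Karp [9] and to Dyer, Frieze and McDiarmid [6]. For the square assignment problem, Mordant [13] obtained the exact density of the dual variables and compared it with a law having independent exponential gaps. Section 9 carries that idea over to many-to-one matchings. The switchings in Lemma 4 are in the spirit of Joyal's proof of Cayley's formula [7].

## 3. Contributions of this paper

Our main contribution is a pair of bounds on the exact convergence time that hold from the balanced case to a linear surplus. They determine its exponent throughout this range, and its order when the surplus is bounded. The new tool is the family of fixed points with drift, together with their law. In the setting of [10] we also find the leading constant, and the number of errors at every sweep up to logarithmic factors.

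There are three limitations.

- For $1\ll r\ll n$ our two bounds differ by a factor $\log^2 r$. We expect the true order to be $n\log r/r$, but do not prove it.
- The synchronous algorithm of [10] consists of two interleaved sequences of messages that never interact. We analyze the one that starts at the columns.
- For $m=n$ we keep the update rule of [10]. It differs from the rule of [15] by a positive part, and we make no claim about the latter.

## 4. Main results

Scale the weights to have mean $n$. Start from $Y^0_{b\to a}=0$. One *sweep* of BP is
$$
Z^t_{a\to b}=\min_{b'\ne b}\big(\xi_{ab'}-Y^t_{b'\to a}\big),\qquad
Y^{t+1}_{b\to a}=\min_{a'\ne a}\big(\xi_{a'b}-Z^t_{a'\to b}\big)^+ .\tag{1}
$$
Thus $Y^t$ is the family of messages sent by the columns at iteration $2t$ of the algorithm in [10]. Row $a$ is *correct* at sweep $t$ if $\sigma^*(a)$ is the unique minimizer of $\xi_{ab}-Y^t_{b\to a}$ over $b$. Let $W_t$ be the number of rows that are not correct, and let
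$$\tau=\min\{t: W_s=0\text{ for all }s\ge t\}.$$
Our lower bounds produce rows that strictly prefer a wrong column, so the convention on ties does not matter.

**Theorem 1.** *For every $\eta>0$ there are $c,C>0$ such that, for all large $n$ and all $n/2\le m\le n$, with $r=n-m$,*
$$
\mathrm P\left(\Big\lfloor \frac{cn}{r+1}\Big\rfloor\le\tau\le \frac{Cn\log^2(r+2)}{r+1}\right)\ge1-\eta .
$$

For $\alpha>1$, let $w>0$ solve $w+e^{-w}=\alpha$. Let $1/\lambda_\alpha$ be the least positive zero of
$$
\mu\longmapsto\sum_{j\ge0}(1+wj)\,\frac{(e^{-w}/\alpha)^j}{j!^2}\prod_{i=0}^{j-1}(i^2-\mu).\tag{2}
$$
Lemma 9 shows that this zero exists, that $\lambda_\alpha<1$, and that $1-\lambda_\alpha$ has order $\alpha-1$ as $\alpha\downarrow1$. For example, $\lambda_2\approx0.195$.

**Theorem 2.** *Fix $\alpha>1$ and let $m=\lceil n/\alpha\rceil$. For every $\eta>0$ there is $C$ such that, for all large $n$, the following hold with probability at least $1-\eta$:*

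*(a) $W_t\le n\lambda_\alpha^t\log^Cn$ for every $t\ge0$;*

*(b) $W_t\ge n\lambda_\alpha^t\log^{-C}n$ for every $t$ at which the right side is at least 1.*

*In particular,*
$$\tau=\frac{\log n}{\log(1/\lambda_\alpha)}+O_{\mathrm P}(\log\log n).$$

Sections 5–8 prove Theorem 1, and Sections 9–10 prove Theorem 2. The constants $c,C$ may change from line to line. We write $x^-=\max(-x,0)$, and $\min^{(2)}$ for the second smallest entry, counted with multiplicity. The *partners* of a column $b$ under a map $\sigma$ are the rows in $\sigma^{-1}(b)$. When there is exactly one, it is denoted $a(b)$.

## 5. Belief propagation as a recursion on prices

For $z\in\mathbb R^B$ put
$$
u_a(z)=\min_b(\xi_{ab}-z_b),\qquad (Tz)_b={\min_a}^{(2)}\big(\xi_{ab}-u_a(z)\big).
$$
Every entry $\xi_{ab}-u_a(z)$ is at least $z_b$, so $Tz\ge z$. The map $T$ is monotone and commutes with adding constants. Hence it is nonexpansive in the supremum norm.

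**Lemma 1.** *The prices $z^t_b=\max_aY^t_{b\to a}$ satisfy $z^0=0$ and $z^{t+1}=Tz^t$.*

*Proof.* A sweep is monotone and $Y^1\ge Y^0$. So $Y^t$ is nondecreasing in $t$ and $Z^t$ is nonincreasing. Put $\tilde u_a=\min_b(\xi_{ab}-Y^t_{b\to a})$.

We claim that $\tilde u=u(z^t)$. It suffices to show that $\xi_{ab}-z^t_b\ge\tilde u_a$ for all $a,b$. This is clear if $z^t_b=Y^t_{b\to a}$. Otherwise $z^t_b$ is a positive message to another row, and
$$z^t_b\le\xi_{ab}-Z^{t-1}_{a\to b}\le\xi_{ab}-Z^t_{a\to b}\le\xi_{ab}-\tilde u_a .$$

Now $z^{t+1}_b=\big(\min^{(2)}_a(\xi_{ab}-Z^t_{a\to b})\big)^+\le(Tz^t)_b$. We have $Z^t_{a\to b}=\tilde u_a$ unless $b$ is the unique minimizer for $a$, and in that case $\xi_{ab}-\tilde u_a$ takes its least possible value $z^t_b$. If at most one row is of this kind, the two second minima agree, because lowering a smallest entry does not change the second smallest. If at least two are, then $(Tz^t)_b=z^t_b\le z^{t+1}_b$. ∎

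Given $q\in\mathbb R_+^B$, call an edge *tight* if $\xi_{ab}=u_a(q)+q_b$. Say that $q$ *supports* $\sigma$ if all edges $a\sigma(a)$ are tight.

**Lemma 2.** *Suppose that $q\ge0$ supports an onto map $\sigma$ and vanishes at every column with at least two partners. Then, almost surely, $\sigma=\sigma^*$ and the following hold.*

*(a) If $(Tq)_b>q_b$ whenever $q_b>0$, and $z^t\ge q$, then $\tau\le t+1$.*

*(b) If every tight edge outside $\sigma$ ends at a column with $q_b>0$, then row $a$ is correct at sweep $t$ whenever $z^t_{\sigma(a)}\ge q_{\sigma(a)}$.*

*Proof.* Write $u=u(q)$. Every onto map costs at least $\sum_au_a+\sum_bq_b$, which is the cost of $\sigma$. So $\sigma=\sigma^*$. Next,
$$Y^t_{b\to a}\le q_b\qquad\text{for all }t\text{ and all }b\ne\sigma(a).\tag{3}$$
Indeed, (3) at time $t$ gives $Z^t_{a'\to b}\ge u_{a'}$ for a partner $a'$ of $b$. Using $a'$ in (1) then gives (3) at time $t+1$.

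(a) For $s>t$ we have $z^s\ge Tq$. If $q_{\sigma(a)}>0$, then $z^s_{\sigma(a)}>q_{\sigma(a)}$. By (3) this largest message is sent to $a$, so $a$ is correct. Suppose instead that $q_{\sigma(a)}=0$. No other edge at $a$ is tight, since a column of positive price has only one tight edge and the weights are distinct. Again (3) shows that $a$ is correct.

(b) Under this hypothesis, the same induction makes (3) strict whenever $q_b>0$. Thus $\xi_{ab}-Y^t_{b\to a}>u_a$ for all $b\ne\sigma(a)$. It also follows that $Y^t_{\sigma(a)\to a}\ge q_{\sigma(a)}$ when $z^t_{\sigma(a)}\ge q_{\sigma(a)}$. ∎

## 6. Equilibria with a drift

In Sections 6–8 we assume $n/2\le m\le n$. Let $\gamma=1-n^{-10}$. For $\varepsilon>0$, the *equilibrium* $\zeta=\zeta^\varepsilon$ is the unique solution of
$$\zeta=\gamma\,(T\zeta-\varepsilon)^+ .\tag{4}$$
The factor $\gamma$ makes the right side a contraction. It also makes $\zeta^\varepsilon$ Lipschitz in $\varepsilon$, with constant at most $1/(1-\gamma)$. Write $u=u(\zeta)$ and $y=T\zeta$.

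We first rule out ties for a fixed $\varepsilon$. Choose a tight edge $a\sigma(a)$ at each row. At each column with $\zeta_b>0$, choose an edge attaining $y_b=\zeta_b/\gamma+\varepsilon$. The chosen edges are distinct. Since $\gamma<1$, their equations determine $(u,\zeta)$ as an affine function of their weights. There are finitely many possible choices, so almost surely no other edge satisfies $\xi_{ab}-u_a\in\{\zeta_b,\ \zeta_b/\gamma+\varepsilon\}$. Hence the choices are unique, and they persist under small changes of $\varepsilon$.

The map $\sigma$ need not be onto. A column of positive price has at most one partner. Define
$$
U=B\setminus\sigma(A),\qquad B'=\{b\in\sigma(A):\zeta_b>0\},\qquad A_0=\{a:\zeta_{\sigma(a)}=0\},\qquad k=|A_0| .
$$
Then
$$k=n-|B'|\ge r+|U|,\qquad\text{and}\qquad u_a\ge0\ \text{ for }a\in A_0.\tag{5}$$
In particular, if $k\ge1$ then $\max_b\zeta_b\le\max_{a,b}\xi_{ab}$. The latter is at most $n^2$ with probability $1-o(1)$.

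For $b\in B'$, let $\rho(b)\ne a(b)$ be the row attaining $y_b$. The *orbit* of $b$ is obtained by iterating $\sigma\circ\rho$ for as long as it stays in $B'$. We call $\rho$ *acyclic* if every orbit leaves $B'$.

### 6.1 The law of an equilibrium

Given $\sigma$, $u$ and the weights off $\sigma$, we recover $y_b$ as follows. It is $0$ if $b$ has at least two partners. If $b$ has one partner, it is the smallest value of $\xi_{ab}-u_a$ over the other rows. If $b$ has none, it is the second smallest value. In each case $\zeta_b=\gamma(y_b-\varepsilon)^+$.

**Lemma 3.** *With these definitions, the joint density of $\sigma$, $u$ and the weights off $\sigma$ is proportional to*
$$
J(\rho)\prod_a\mathbf 1\{u_a+\zeta_{\sigma(a)}\ge0\}\,e^{-(u_a+\zeta_{\sigma(a)})/n}\prod_{(a,b):\,b\ne\sigma(a)}\mathbf 1\{\xi_{ab}>(u_a+\zeta_b)^+\}\,e^{-\xi_{ab}/n}.\tag{6}
$$
*Here $J(\rho)=\prod_{\mathcal C}(1-\gamma^{|\mathcal C|})$, the product being over the cycles of $\sigma\circ\rho$. Consequently, given $\mathcal F=(\sigma,u,y)$, the law of $\rho$ is proportional to $J(\rho)$ on the maps with*
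$$\rho(b)\in N_b:=\{a\ne a(b):u_a+y_b\ge0\}\qquad(b\in B').$$
*Each $N_b$ contains $A_0$.*

*Proof.* Up to a null set, $(\sigma,u)$ belongs to the equilibrium exactly when $\xi_{a\sigma(a)}=u_a+\zeta_{\sigma(a)}$ for all $a$ and $\xi_{ab}>u_a+\zeta_b$ off $\sigma$.

Fix $\sigma$ and the weights off $\sigma$. The map $u\mapsto(u_a+\zeta_{\sigma(a)})_a$ is piecewise affine. It is injective because $\zeta$ is $\gamma$-Lipschitz in $u$. Its derivative is $I-\gamma P$, where $P$ has a 1 at each position $(a(b),\rho(b))$ with $b\in B'$, and zeros elsewhere. The determinant is $J(\rho)$, which gives (6).

Now fix $y_b$ and $\rho(b)$ for some $b\in B'$, and integrate out the other weights off $\sigma$ in that column. The result is
$$\mathbf 1\{\rho(b)\in N_b\}\exp\Big(-\frac1n\sum_{a\ne a(b)}(u_a+y_b)^+\Big).\tag{7}$$
This depends on $\rho(b)$ only through the indicator. The last assertion follows from (5). ∎

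For $S\subset B'$, let $\Phi(S)$ be the number of ways to choose $\rho(b)\in N_b$ for all $b\in S$ without forming a cycle.

**Lemma 4.** *Condition on $\mathcal F$, and suppose $k\ge1$.*

*(a) A given orbit contains more than $j$ distinct points of $B'$ with probability at most $(1-k/n)^j$.*

*(b) There is a cycle with probability at most $(1-\gamma)m/k$.*

*(c) For $b\in S\subset B'$, we have $\Phi(S)\ge\frac k{k+1}|N_b|\,\Phi(S\setminus\{b\})$.*

*Proof.* (a) Condition on $\rho$ away from one column $b$. A choice $\rho(b)\in A_0$ creates no cycle, so it has maximal weight. Hence $\rho(b)\in A_0$ with conditional probability at least $k/n$. Apply this at the successive points of the orbit.

(b) Take a configuration $\rho$, a point $b$ on one of its cycles $\mathcal C$, and a row $a\in A_0$. Redirect the predecessor of $b$ on $\mathcal C$ to $a$, and call the result $\rho'$. Then $J(\rho)/|\mathcal C|\le(1-\gamma)J(\rho')$. The map $(\rho,b,a)\mapsto(\rho',b)$ is injective, because the redirected column is the last point of the new orbit of $b$ in $B'$. Summing over all triples shows that $k$ times the expected number of cycles is at most $(1-\gamma)m$.

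(c) Fix $a\in N_b$. An acyclic choice on $S\setminus\{b\}$ can be extended by $\rho(b)=a$ unless the orbit of $\sigma(a)$ reaches $b$. If it does, redirect the step entering $b$ to any row of $A_0$. This gives $k$ choices that can be extended, and each of them determines the original one. So at least a fraction $k/(k+1)$ of all choices can be extended. Sum over $a$. ∎

### 6.2 Uncovered columns

**Lemma 5.** *Uniformly in $\varepsilon\ge n^{-2}$,*
$$
\mathrm P(U\ne\emptyset)\le2n\varepsilon+o(1),\qquad \mathrm E\,\frac1{|U|+1}\le\frac{C}{n\min(\varepsilon,1)} .
$$

*Proof.* Suppose $b\in U$. Deleting column $b$ does not change $u$, so the restriction of $\zeta$ is the equilibrium of the smaller instance. Thus on this event $u$ equals a vector $u^{(b)}$ that is independent of column $b$.

Let $x_1\le x_2$ be the two smallest values of $\xi_{ab}-u^{(b)}_a$. If $b\in U$, then $\gamma(x_2-\varepsilon)<x_1$, and $x_1\le\max\xi$ by (5). When $\max\xi\le n^2$, this gives $x_2-x_1\le2\varepsilon$. The $n$ variables $\xi_{ab}-u^{(b)}_a$ are conditionally independent, with hazard rates at most $1/n$. So $\mathrm P(x_2-x_1\le2\varepsilon)\le2\varepsilon$. Summing over $b$ proves the first bound.

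For the second, add an independent column $b^+$. Let $x_1\le x_2$ now be the two smallest values of $\xi_{ab^+}-u_a$. Let $\pi$ be the probability, given the original weights, that $x_1>0$ and $x_2<x_1+\varepsilon$. On that event the new equilibrium extends the old one, and its uncovered set is $U^+=U\cup\{b^+\}$. By symmetry of the $m+1$ columns,
$$
\mathrm E\,\frac{\pi}{|U|+1}\le\mathrm E\Big[\frac1{|U^+|};\,b^+\in U^+\Big]\le\frac1{m+1}.\tag{8}
$$

It remains to bound $\pi$ from below. If $S\subset B$ and $|S|\ge m/2$, the variables $\min_{b\in S}\xi_{ab}$ are independent exponentials of mean at most 4. A Chernoff bound and a union bound show that, with probability at least $1-e^{-n}$, their sum is at most $24n$ for every such $S$. Assume this holds.

Let $x\ge0$ be a median of the prices $\zeta_b$. Taking $S=\{b:\zeta_b\ge x\}$ gives $\sum_a(u_a+x)^+\le24n$. Hence $x_1>x$ with conditional probability at least $e^{-24}$. At most $m/2$ rows are assigned to columns of price above $x$, so at least $n/2$ rows have $u_a+x\ge0$. Each of these has hazard rate $1/n$ beyond $x$. Therefore $\pi\ge e^{-24}(1-e^{-\varepsilon/4})$, and (8) completes the proof. ∎

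### 6.3 The speed of the equilibrium

Let $v(\varepsilon)=\|d\zeta^\varepsilon/d\varepsilon\|_\infty$.

**Lemma 6.** *On $\{k\ge1\}$, we have $\mathrm E[v(\varepsilon)\mid\mathcal F]\le\frac nk(4+\log k)$.*

*Proof.* We always have $v\le1/(1-\gamma)$. By Lemma 4(b), configurations with a cycle contribute at most $m/k$.

Suppose $\rho$ is acyclic, and let $h$ be the largest number of points of $B'$ on an orbit. A zero price has derivative zero. If $\zeta_b>0$ and row $a$ attains $y_b$, then $\dot\zeta_b=\gamma(\dot\zeta_{\sigma(a)}-1)$. Hence $v\le h+1$.

At least $h-j$ columns have orbits with more than $j$ points in $B'$. By Lemma 4(a),
$$\mathrm E[h;\ \rho\text{ acyclic}\mid\mathcal F]\le j+m(1-k/n)^j.$$
Take $j=\lceil(n/k)\log k\rceil$ and add the two contributions. ∎

## 7. Completing the upper bound of Theorem 1

We first show that BP gains $\varepsilon$ on the equilibrium in each sweep. For $D\ge0$,
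$$z^t\ge\zeta^\varepsilon-D\quad\Longrightarrow\quad z^{t+1}\ge\zeta^\varepsilon-(D-\varepsilon)^+.\tag{9}$$
Indeed, $z^{t+1}\ge T\zeta^\varepsilon-D$ by Lemma 1, and $T\zeta^\varepsilon\ge\zeta^\varepsilon+\varepsilon$ wherever $\zeta^\varepsilon>0$. At the other columns, use $z^{t+1}\ge0$.

Let $\varepsilon_0=3\log n$ and $\varepsilon_1=\eta/(8n)$. With probability $1-o(1)$, every column has two weights below $\varepsilon_0$, and then $\zeta^{\varepsilon_0}=0=z^0$. By Lemma 5, $\zeta^{\varepsilon_1}$ supports an onto map with probability at least $1-\eta/4-o(1)$. Assume both events.

The set of $\varepsilon\in[\varepsilon_1,\varepsilon_0]$ for which $\zeta^\varepsilon$ supports an onto map is closed. Let $\varepsilon_*$ be its largest element. A column with $\zeta_b^{\varepsilon_*}>0$ has at most one tight edge, by (4). So Lemma 2(a) applies to $q=\zeta^{\varepsilon_*}$, and it suffices to wait until $z^t\ge\zeta^{\varepsilon_*}$.

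Descend from $\varepsilon_0$ to $\varepsilon_*$ by halving, with a shorter last step. If $\varepsilon/2\le\varepsilon'\le\varepsilon$, then by (9) the passage from $z^t\ge\zeta^\varepsilon$ to $z^{t'}\ge\zeta^{\varepsilon'}$ takes at most
$$\Big\lceil\frac{\|\zeta^{\varepsilon'}-\zeta^\varepsilon\|_\infty}{\varepsilon'}\Big\rceil\le1+2\int_{\varepsilon'}^{\varepsilon}v(s)\frac{ds}s$$
sweeps. For almost every $\varepsilon\in(\varepsilon_*,\varepsilon_0)$ we have $U\ne\emptyset$, and hence $k\ge1$. Therefore
$$\tau\le C\log n+2\int_{\varepsilon_1}^{\varepsilon_0}v(\varepsilon)\,\mathbf 1\{k\ge1\}\,\frac{d\varepsilon}\varepsilon.\tag{10}$$

When $k\ge1$, (5) gives $k\ge(r+|U|+1)/2$, and so
$$\frac{4+\log k}{k}\le\frac{C\log(r+2)}{\sqrt{r+1}\,\sqrt{r+|U|+1}}.$$
Lemmas 5 and 6, with Jensen's inequality, now give
$$
\mathrm E[v(\varepsilon);\,k\ge1]\le\frac{Cn\log(r+2)}{r+1}\,\min\left\{1,\ \sqrt{\frac{r+1}{n\min(\varepsilon,1)}}\right\}.
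$$
The integral of the last factor against $d\varepsilon/\varepsilon$ over $[\varepsilon_1,\varepsilon_0]$ is at most
$$\log\frac{8(r+1)}\eta+2+\sqrt{\frac{r+1}n}\,\log\varepsilon_0\le C\log(r+2).$$
Also $\log n\le Cn\log^2(r+2)/(r+1)$. Fubini's theorem and Markov's inequality, applied to (10), prove the upper bound. ∎

## 8. Completing the lower bound of Theorem 1

We will find more than $r$ disjoint pairs of rows such that BP sends the two rows of each pair to one column. No onto map can do this.

Take $j=\lceil C_2(r+1)\rceil$ and $\varepsilon=C_3(r+1)/n$, with constants chosen below. We may assume $\varepsilon\le1$, since otherwise the bound is trivial for small $c$.

**Step 1: an upper barrier.** Suppose $k\ge1$ and $\max\xi\le n^2$. Then $T\zeta\le\zeta/\gamma+\varepsilon\le\zeta+2\varepsilon$. Hence $z^t\le\zeta+2t\varepsilon$, and
$$0\le Y^t_{b\to a}\le\zeta_b+1\qquad\text{for }t\le1/(2\varepsilon).\tag{11}$$

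**Step 2: few columns point into $A_0$.** Let $I=\{b\in B':\rho(b)\in A_0\}$, and let $\mathcal A$ be the event that $k\ge1$ and $\rho$ is acyclic. We claim that
$$\mathrm E\big[\,|I|/k;\ \mathcal A\,\big]\le C,\tag{12}$$
with an absolute constant $C$.

Fix $\sigma$, $u$, a column $b\in B'$, and the other coordinates of $y$. By (6) and (7), the density of $y_b$ on $\mathcal A$ is proportional to $\Phi(B')\Psi(y_b)$ on $(y_0,\infty)$, where
$$
y_0=\varepsilon+\frac{u_{a(b)}^-}\gamma,\qquad\Psi(x)=\exp\Big(-\frac{\gamma x}n-\frac1n\sum_{a\ne a(b)}(u_a+x)^+\Big).
$$
Exactly $k\,\Phi(B'\setminus\{b\})$ acyclic configurations have $b\in I$, and this number does not depend on $y_b$. Moreover $-\Psi'=(\gamma+|N_b|)\Psi/n\le2|N_b|\Psi/n$. Integration by parts and Lemma 4(c) give
$$
\Phi(B'\setminus\{b\})\int_{y_0}^\infty\Psi(y_b)\,dy_b\le\frac4n\int_{y_0}^\infty(y_b-y_0)\,\Phi(B')\,\Psi(y_b)\,dy_b .
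$$
Since $\gamma(y_b-y_0)\le\xi_{a(b)b}$, the left side of (12) is at most $\frac4{\gamma n}\mathrm E\sum_a\xi_{a\sigma(a)}$. Next,
$$\sum_a\xi_{a\sigma(a)}\le\sum_au_a+\sum_b\zeta_b\le\sum_a\xi_{a\sigma^*(a)}.$$
An $m\times m$ assignment problem with mean-one exponential weights has expected optimal cost $\sum_{i\le m}i^{-2}<2$ [12, 14]. Assign $m$ of the rows optimally, and send each other row to its cheapest column. This shows that $\sigma^*$ has expected cost at most $2n+rn/m\le3n$, and proves (12).

Choose $C_1$ so that $\mathrm P(\mathcal A,\ |I|>C_1k)\le\eta/4$. Whatever $C_2$ is, Lemma 5 lets us choose $C_3$ so that $\mathrm P(|U|<2j)\le\eta/4$. With Lemma 4(b), we obtain an event of probability at least $1-\eta/2-o(1)$ on which
$$k\ge|U|\ge2j\qquad\text{and}\qquad|I|\le C_1k.\tag{13}$$

**Step 3: free pairs.** In a column with $i\le1$ partners, *mark* the $2-i$ non-partner rows with the smallest values of $\xi_{ab}-u_a$. Condition on $\sigma$, on $u$, on the marked values, and on the positions of those marks that lie outside $A_0$. This information determines whether (13) holds. Assume that it does.

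Since $u_a\ge0$ on $A_0$, the density (6) is unchanged when the values $\xi_{ab}-u_a$ in one column are permuted among its non-partner rows in $A_0$. Thus the marks inside $A_0$ are placed uniformly without replacement, independently in different columns. Every unmarked weight off $\sigma$ in a row of $A_0$ equals $u_a+y_b+E_{ab}$, where the $E_{ab}$ are independent exponentials of mean $n$. At most $|I|+|U|+k\le(C_1+2)k$ columns have a mark in $A_0$.

We have $\sum_b(|\sigma^{-1}(b)|-1)^+=r+|U|\ge2j$. So we can select $j$ disjoint pairs of rows, each pair having a common image under $\sigma$. These rows lie in $A_0$. Call a pair *free* if neither row carries a mark and all the variables $E_{ab}$ in both rows exceed 1.

For large $C_2$, each pair is free with probability at least
$$\Big(1-\frac4{k-1}\Big)^{(C_1+2)k}e^{-2}\ge c_1>0,$$
where $c_1$ depends only on $C_1$. Resampling the marks of one column changes the number of free pairs by at most 2, and does so with probability at most $8j/(k-1)$. Resampling the variables $E_{ab}$ of one pair changes it by at most 1. By the Efron–Stein inequality, its variance is at most $Cj$, with $C$ depending only on $C_1$. Choose $C_2$ so large that there are more than $r$ free pairs with conditional probability at least $1-\eta/4$.

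Let $a$ belong to a free pair, and let $t\le1/(2\varepsilon)$. For $b\ne\sigma(a)$, (11) and $y_b\ge\zeta_b$ give
$$\xi_{ab}-Y^t_{b\to a}>u_a=\xi_{a\sigma(a)}\ge\xi_{a\sigma(a)}-Y^t_{\sigma(a)\to a}.$$
So $a$ strictly prefers $\sigma(a)$. A map that agrees with all these choices has fewer than $n-r=m$ values, and cannot be $\sigma^*$. Hence $\tau>\lfloor1/(2\varepsilon)\rfloor$.

Applying this section and Section 7 with $\eta/2$ in place of $\eta$ proves Theorem 1. ∎

## 9. The optimal prices for a fixed ratio

From now on $m=\lceil n/\alpha\rceil$, and constants may depend on $\alpha$. We use the analogue of the equilibrium for $\varepsilon=0$ and $\gamma=1$.

### 9.1 The exact law

A *certificate* $(\sigma,\rho,u,p)$ consists of:

- an onto map $\sigma$, with $B'$ the set of columns having exactly one partner;
- an acyclic map $\rho:B'\to A$;
- a price vector $p$ that is positive on $B'$ and zero elsewhere;
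- a vector $u$ such that the *slack* $s_{ab}=\xi_{ab}-u_a-p_b$ vanishes on the edges $a\sigma(a)$ and $\rho(b)b$, and is positive on all other edges.

**Lemma 7.** *Almost surely there is exactly one certificate, and it has $\sigma=\sigma^*$. Its density is*
$$
n^{-n-|B'|}\prod_{ab\ \mathrm{tight}}\mathbf 1\{u_a+p_b\ge0\}\ \prod_b\hat G(p_b),\qquad \hat G(x)=\exp\Big(-\frac1n\sum_a(u_a+x)^+\Big).\tag{14}
$$
*Given the certificate, the nonzero slacks are $(u_a+p_b)^-+E_{ab}$, with independent exponentials $E_{ab}$ of mean $n$.*

*Proof.* For $b\ne\sigma^*(a)$, draw an arc from $b$ to $\sigma^*(a)$ of length $\xi_{ab}-\xi_{a\sigma^*(a)}$. It represents moving row $a$ to column $b$. A simple cycle gives another onto map, and so does a nonempty simple path ending outside $B'$. Both therefore have positive length.

Let $p_b$ be the distance from $b$ to $B\setminus B'$, and let $\rho(b)$ be the first row on a shortest path. Put $u_a=\xi_{a\sigma^*(a)}-p_{\sigma^*(a)}$. The triangle inequality gives $s_{ab}\ge0$, and additional equalities have probability zero. This is a certificate. Conversely, any certificate has $\sigma=\sigma^*$ by Lemma 2. Summing slacks along paths then identifies $p$ and $\rho$ as above.

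For fixed $(\sigma,\rho)$, the linear map from $(u,p|_{B'})$ to the tight weights is triangular, with determinant $\pm1$. Integrating out the other weights gives (14), and lack of memory gives the last assertion. ∎

Extend the measure (14) to all maps $\rho:B'\to A$, allowing cycles and the value $\rho(b)=a(b)$. Put $\hat f(x)=\frac1n\#\{a:u_a\ge-x\}$. Column $b$ now has $n\hat f(p_b)=|N_b|+1$ choices, where $N_b$ is defined as before with $y=p$. These choices include all rows assigned outside $B'$, and there are at least $r$ such rows.

The counting argument of Lemma 4(c) applies unchanged. Iterating it shows that the acyclic maps form a fraction at least $(r/(r+1))^{2m}\ge c$ of all choices. Let $\mathrm Q$ be the normalized extension, with slacks defined as in Lemma 7. Then
$$\mathrm P\le C\,\mathrm Q.\tag{15}$$
Under $\mathrm Q$, the columns are conditionally independent given $\mathcal G=(\sigma,u,p)$. For $b,b'\in B'$, put $q(b,b')=\mathrm Q(\rho(b)=a(b')\mid\mathcal G)$. Then
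$$
q(b,b')=\frac{\mathbf 1\{u_{a(b')}\ge-p_b\}}{n\hat f(p_b)}\le\frac1r,\qquad\sum_{b'\in B'}q(b,b')\le1-\frac rn.\tag{16}
$$

### 9.2 The empirical distribution

For $x\ge0$, let $G(x)=\alpha/(1+we^{w+x})$ and $f=1-G/\alpha$. The function $G$ is the solution of the recursive distributional equation of [10]. We use only the identities
$$G(0)=e^{-w},\qquad f(0)=w/\alpha,\qquad G'=-fG,\qquad f'=f(1-f).$$

**Lemma 8.** *With $\mathrm Q$-probability $1-o(1)$, we have $\max_bp_b\le C\log n$ and, uniformly in $x,y\ge0$,*
$$\hat f(x)=f(x)+O(n^{-0.1}),\tag{17}$$
$$
\frac1n\#\{b\in B':u_{a(b)}\ge-x,\ p_b>y\}=\frac1\alpha\int_0^{G(y)}\log\frac1{\max(G(x),g)}\,dg+O(n^{-0.1}).\tag{18}
$$

*Proof.* Sum (14) over $\rho$ and use $\hat G'=-\hat f\hat G$. Given $(\sigma,u)$, the prices $p_b$ for $b\in B'$ are independent. The price $p_b$ exceeds $u_{a(b)}^-$, and has hazard rate $\hat f$ beyond that point.

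Let $\ell$ be the number of rows with $u_a\ge0$. Each other row is the only partner of its column, so these $\ell$ rows occupy exactly $\ell-r$ columns. Order the numbers $u_a^-$ as $v_1\le\dots\le v_n$, so that $v_\ell=0$. Integrating out the prices leaves the weight
$$
n^{-n}\hat G(0)^{\ell-r}\prod_{j>\ell}\hat G(v_j)=n^{-n}\exp\Big(-\frac mn\sum_au_a^+-\sum_{j=\ell}^{n-1}\frac{j(n-j)}n(v_{j+1}-v_j)\Big).
$$
Given $\ell$, the gaps $v_{j+1}-v_j$ for $j\ge\ell$ are therefore independent exponentials with means $\frac1j+\frac1{n-j}$.

Now integrate out $u$. There are $n!/\ell!$ ways to choose and order the rows with $u_a<0$. Once the other rows are placed, there are $(n-\ell)!$ ways to place these. Hence each placement of the $\ell$ nonnegative rows into exactly $\ell-r$ columns has total weight
$$
\frac{n!}{\ell!}(n-\ell)!\;n^{-n}\Big(\frac nm\Big)^\ell\prod_{j=\ell}^{n-1}\frac n{j(n-j)}=\frac n\ell\,m^{-\ell}.
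$$
This is $n/\ell$ times the probability of that placement when $\ell$ balls are thrown into $m$ bins.

In that experiment, the number of occupied bins has mean $m(1-e^{-\ell/m})+O(1)$. The number of singly occupied bins has mean $\ell e^{-\ell/m}+O(1)$. Apply the bounded differences inequality, and recall that the total weight is at least 1. With probability $1-o(1)$, we get $\ell=wm+O(n^{0.6})$, and the number of nonnegative rows assigned to $B'$ is $\ell e^{-w}+O(n^{0.6})$.

Kolmogorov's inequality for the gaps now gives, with probability $1-o(1)$,
$$v_j=\log\frac j{n-j}-\log\frac\ell{n-\ell}+O(n^{-0.4})\qquad(\ell\le j\le n-n^{0.9}).$$
Thus $f(v_j)=j/n+O(n^{-0.4})$, and (17) follows by monotonicity. The variable $v_n$ has conditional mean $O(\log n)$ and bounded variance. Together with $\hat f\ge c$, this gives $\max p\le C\log n$.

Finally, suppose $u^-_{a(b)}=v$. The conditional probability that $p_b>y$ is $\exp(-\int_v^{\max(v,y)}\hat f)$. By (17) and $\hat f,f\ge c$, it equals $G(\max(v,y))/G(v)+O(n^{-0.1})$. This ratio is bounded and monotone in $v$. So the left side of (18) has conditional mean
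$$\frac1\alpha\Big(wG(y)+\int_0^xf(v)\,G(\max(v,y))\,dv\Big)+O(n^{-0.1}).$$
The main term equals that of (18), as both vanish at $y=\infty$ and have the same derivative in $y$. Hoeffding's inequality on a grid of polynomial size, followed by monotonicity in $x$ and $y$, completes the proof. ∎

### 9.3 Evaluating the rate

Let $g_0=e^{-w}$. In the variable $g=G(p_b)$, the limit of the kernel $q$ is
$$\mathcal K\phi(g)=\frac1{\alpha-g}\int_0^{g_0}\log\frac1{\max(g,g')}\,\phi(g')\,dg',\qquad0\le g\le g_0.$$

**Lemma 9.** *The largest eigenvalue of $\mathcal K$ is $\lambda=\lambda_\alpha$. It has a Lipschitz eigenfunction $\phi$ with $c\le\phi\le1$. Moreover,*
$$w(1-e^{-w})/\alpha\le1-\lambda\le2w(1-e^{-w})/\alpha.$$

*Proof.* On $L^2((\alpha-g)\,dg)$, the operator is self-adjoint and Hilbert–Schmidt, and its kernel is bounded below by a positive constant. Its largest eigenvalue is therefore positive and has a nonnegative eigenfunction. The eigenvalue equation shows that this function is bounded, and bounded away from zero.

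Put $\psi=(\alpha-g)\phi$. The equation $\phi=\mu\mathcal K\phi$ is equivalent to
$$\psi'(g)=-\frac\mu g\int_0^g\phi,\qquad\psi(g_0)+wg_0\psi'(g_0)=0.$$
In particular $\phi$ is Lipschitz, and $(\alpha-g)(g\psi')'+\mu\psi=0$. The solutions bounded at zero are the multiples of
$$\psi(g)={}_2F_1\big(\sqrt\mu,-\sqrt\mu;1;g/\alpha\big)=\sum_{j\ge0}\frac{(g/\alpha)^j}{j!^2}\prod_{i<j}(i^2-\mu).$$
The condition at $g_0$ says exactly that $\mu$ is a zero of (2).

Direct integration gives $\mathcal K1(g)=1-w(1-g_0)/(\alpha-g)$. The eigenvalue $\lambda$ is at most the maximum of this function. It is at least the Rayleigh quotient of the constant function, which is $1-w(1-g_0)/(\alpha-g_0/2)$. ∎

Write $\phi(b)$ for $\phi(G(p_b))$. On the event of Lemma 8, we combine (16)–(18) and integrate by parts. Uniformly in $b\in B'$ and $x\ge0$, this gives
$$
\lambda-Cx-Cn^{-0.1}\le\frac1{\phi(b)}\sum_{b':\,p_{b'}>x}q(b,b')\phi(b')\le\lambda-c\min(x,1)+Cn^{-0.1}.\tag{19}
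$$
Here we used that the part of $\mathcal K\phi$ coming from $G(x)\le g'\le g_0$ lies between $c\min(x,1)$ and $Cx$. We may take $c\le1$. From (18) we also get
$$\#\{b:p_b>x\}\le Cn\,(e^{-x/2}+n^{-0.1}).\tag{20}$$

## 10. Completing the proof of Theorem 2

All probabilities in this section are computed under $\mathrm Q$, given $\mathcal G$, on the event of Lemma 8. The conclusions transfer to $\mathrm P$ by (15). Deterministic statements about BP refer to the actual certificate, which is acyclic.

### 10.1 The upper bound

Every column has at least two tight edges, so $Tp=p$. Hence the *deficit* $e^t=p-z^t$ satisfies $0\le e^t\le p$. By Lemma 2(b),
$$W_t\le\#\{b:e^t_b>0\}.$$
Since $u_a(z^t)\le u_a+e^t_{\sigma(a)}$, Lemma 1 gives, for $b\in B'$,
$$e^{t+1}_b\le\max_{a\ne a(b)}\big(e^t_{\sigma(a)}-s_{ab}\big).\tag{21}$$

For distinct $b,b'\in B'$, give the arc $b\to b'$ the length $d(b,b')=s_{a(b')b}$. Call a walk $b_0,b_1,\dots$ in $B'$ *admissible* if, for every $j$, its first $j$ arcs have total length less than $p_{b_j}$. By (21), $e^t_b>0$ implies that an admissible walk of $t$ arcs starts at $b$.

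The law of $d(b,b')$ has an atom $q(b,b')$ at zero, and otherwise has density at most $1/n$. Arcs leaving different columns are independent.

**Simple paths.** Put $\delta=1/\log n$ and $\kappa=\lambda+2\delta$. Define
$$V(b,x)=\phi(b)\,(x+\delta)^{-\beta}\,\mathbf 1\{p_b>x\}.$$
We claim that, for a large constant $\beta$ and all $0\le x<p_b$,
$$\sum_{b'\ne b}\mathrm E\,V\big(b',x+d(b,b')\big)\le\kappa V(b,x).\tag{22}$$
By (19), the atoms contribute at most $(\kappa-c\min(x+\delta,1))V(b,x)$. By (20) and $\max p\le C\log n$, the densities contribute at most
$$\frac{\#\{b':p_{b'}>x\}}n\cdot\frac{(x+\delta)^{1-\beta}}{\beta-1}\le\frac{C\min(x+\delta,1)}{\beta-1}\,V(b,x).$$
This proves (22) for large $\beta$.

At the end of an admissible path, $V$ is at least $c\log^{-\beta}n$. Iterating (22), we obtain
$$\mathrm E\,\#\{\text{admissible simple paths of }j\text{ arcs from }b\}\le\kappa^j\log^Cn.\tag{23}$$
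For $j\le j_1=\lceil2\log n/\log(1/\lambda)\rceil$, we have $\kappa^j\le C\lambda^j$. Apply Markov's inequality for each such $j$. With probability $1-o(1)$,
$$\#\{\text{admissible simple paths of }j\text{ arcs}\}\le n\lambda^j\log^Cn\qquad\text{for all }j.\tag{24}$$
The values $j>j_1$ are included because the count is already zero at $j_1$.

**Cycles.** We need two facts.

First, for small $\theta>0$, with probability close to 1 every simple cycle of $j$ arcs has length at least $\theta j$. In the actual certificate every cycle has an arc of positive length, and we regard that arc as the last one. Use the weight $e^{-d/\sqrt\theta}$ and (16). The expected number of such cycles violating the bound is at most
$$\sum_{j\ge2}e^{j\sqrt\theta}\,m\Big(1-\frac rn+\sqrt\theta\Big)^{j-1}\frac{\sqrt\theta}n\le C\sqrt\theta.$$
Fix $\theta$ so that the resulting failure probability under $\mathrm P$ is at most $\eta/2$.

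Second, let $M=C'\log\log n$ with $C'$ large. With probability $1-o(1)$, no admissible simple cycle starts at a column of price above $M$. Indeed, by (23) the expected number of admissible simple cycles starting at a given column is at most
$$\sum_j\kappa^j\log^Cn\,\Big(\frac1r+\frac{\max p}n\Big)\le\frac{\log^{C+2}n}n.$$
Sum this over the columns of price above $M$, using (20).

Now erase the loops of an admissible walk in chronological order. The remaining path and each erased cycle are admissible, because erasure only decreases the relevant partial sums. So each loop is closed at a column of price at most $M$. When the last loop is closed, the walk has therefore accumulated length less than $M$. By the first fact, the erased cycles contain at most $M/\theta$ arcs in total.

Thus $e^t_b>0$ implies that an admissible simple path of at least $t-M/\theta$ arcs starts at $b$. The factor $\lambda^{-M/\theta}$ is a fixed power of $\log n$, so (24) proves Theorem 2(a).

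### 10.2 The lower bound

Now put $\delta=\log^{-3}n$, and fix $t$ with $n\lambda^t\ge\log^8n$. Call $b_0\in B'$ a *candidate* if $p_{b_0}<\delta$ and the next points $b_1,\dots,b_{t+1}$ of its orbit are distinct and have prices above $\delta$. Let $\mathcal T$ be the set of columns of $B'$ whose orbits meet $\{b_0,\dots,b_{t+1}\}$. The candidate is *good* if all prices in $\mathcal T\setminus\{b_0\}$ exceed $\delta$, and so do all nonzero slacks in the rows $a(b)$ with $b\in\mathcal T$.

**Each good candidate causes an error.** In the actual certificate, the tight edges at the rows $a(b)$, $b\in\mathcal T$, form a tree. Orient this tree towards $b_0$. Let $\mathcal T_i$ consist of the columns of $\mathcal T$ whose orbits take at least $i$ steps to reach $b_{t+1}$. We claim that the messages along the oriented edges satisfy
$$
Y^i_{b\to a}\le p_b-\delta\quad(b\in\mathcal T_i),\qquad Z^i_{a\to b}\ge u_a+\delta\quad(\sigma(a)\in\mathcal T_i).\tag{25}
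$$

The first bound holds for $i=0$, since no oriented edge leaves $b_0$. It implies the second at the same time $i$. Indeed, the other tight edges at $a$ point towards $a$ from columns of $\mathcal T_i$. On a non-tight edge we use $Y^i\le p$ and the bound on the slack.

The second bound implies the first at time $i+1$. For $b\in\mathcal T_{i+1}\setminus\{b_0\}$, both tight rows of $b$ are partners of columns in $\mathcal T_i$, and one of them points towards $b$. Using that row in (1) bounds the outgoing message by $(p_b-\delta)^+=p_b-\delta$.

Apply (25) with $i=t$ and $a=\rho(b_0)=a(b_1)$. We get $Z^t_{a\to b_0}\ge u_a+\delta>\xi_{ab_0}$. So at sweep $t$ this row strictly prefers $b_0$ to every other column, although $\sigma^*(a)=b_1$. Different good candidates give different rows.

**Counting good candidates.** Let $X$ be the number of candidates. By (18), the number of prices in $(0,\delta)$ has order $\delta n$. Iterate the lower bound in (19) with $x=\delta$. Excluding the columns already visited costs at most $(t+2)/r$ per step, by (16). Since $t=O(\log n)$,
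$$\mathrm EX\ge c\,\delta n(\lambda-C\delta)^{t+1}\ge c\,\delta n\lambda^t.$$

Condition on one candidate path. By (16), the orbit of any given column outside the path meets it with probability at most
$$\sum_{j\ge0}\Big(1-\frac rn\Big)^j\,\frac{t+2}r\le\frac{C(t+2)}n.\tag{26}$$
Prescribed disjoint paths occur independently. Hence (26) gives $\operatorname{Var}X\le C(t+2)\,\mathrm EX$.

It also gives $\mathrm E|\mathcal T|\le C(t+2)$, and shows that $\mathcal T$ contains another price at most $\delta$ with probability at most $C(t+2)\delta$. Given $\rho$, each row has a nonzero slack at most $\delta$ with probability at most $\delta$. So the expected number of candidates that are not good is at most $C(t+2)\delta\,\mathrm EX$.

By the inequalities of Chebyshev and Markov, there are at least $\mathrm EX/4$ good candidates, except with probability $O(\log^{-2}n)$. There are $O(\log n)$ values of $t$ to consider. Therefore, with probability $1-o(1)$,
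$$W_t\ge c\,n\lambda^t\log^{-3}n\qquad\text{whenever }n\lambda^t\ge\log^8n.$$
This proves Theorem 2(b). Since $W_t$ is an integer, (a) and (b) together give the estimate for $\tau$. ∎
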